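# Worst-Case Growth of the Computed Lyapunov Measure for Discrete Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost everywhere stability is verified numerically by replacing the Perron-Frobenius operator with a Markov matrix and computing a Lyapunov measure for that matrix. We determine how fast the total mass $M$ of the computed measure can grow on uniform grids of mesh $h\to0$. The systems considered evolve on a box, have finitely many noise values, and are almost everywhere stable with geometric decay $e^{-\gamma n}$. If the system maps are $\Lambda$-Lipschitz with $\Lambda\ge2$, then $\log M$ is at most of order $\gamma^{-2}\log\Lambda\,\log^2(1/h)$. If they are $C^1$, with derivative and inverse derivative bounded by $\Lambda$, the order drops to $\gamma^{-1}\log\Lambda\,\log(1/h)$. For small $\gamma$ and large $\Lambda$, deterministic examples in dimensions five and four, respectively, attain these orders. In particular, the computed measure can diverge faster than every power of the number of cells, although the system has a Lyapunov measure equivalent to Lebesgue measure. The $C^1$ bound rests on a perfect matching between the orthants of any two linear coordinate systems.

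## I. Introduction

Almost everywhere (a.e.) stability requires convergence to an equilibrium from all initial conditions outside a null set. It was introduced, together with a density certificate, by Rantzer [1], and van Handel [2] extended it to stochastic differential equations. For discrete time systems the certificate is the Lyapunov measure of Vaidya and Mehta [3]; see also [4]. Vaidya [5] developed the Lyapunov measure for stochastic systems. One of its attractions is that it can be approximated by linear algebra. The state space is divided into cells, the Perron-Frobenius (P-F) operator is replaced by its Ulam matrix [6], and a matrix series is summed.

The justification of this procedure in [3], [5] is qualitative. If a Lyapunov measure equivalent to Lebesgue measure exists, then the matrix is transient, so the series is finite on each fixed partition. One would like to strengthen this and show that, under geometric decay, the computed measure converges as the partition is refined, or at least stays bounded.

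Related convergence results are known under expansion hypotheses. Bose, Froyland, González-Tokman and Murray [7] proved convergence of the computed escape rate for Lasota-Yorke maps with admissible holes. In the other direction, Blank and Keller [8] showed that suitably chosen small noise can trap orbits near unstable periodic points, and Ulam matrices can misrepresent the spectrum of the P-F operator [9], [10]. Absorption times of discretized flows are used for stability analysis in [11]. To our knowledge, the worst-case growth of the computed Lyapunov measure has not been determined before.

This paper shows how far the transience theorem of [5] can be improved. Suppose that the system is a.e. stable with decay $e^{-\gamma n}$, and let $M$ be the mass of the computed Lyapunov measure on the uniform grid of mesh $h$ in a $d$-dimensional box. As $h\to0$, the worst-case order of $\log M$ is as follows.

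| System maps | Worst-case order of $\log M$ | Upper bound | Lower bound |
|---|---|---|---|
| $\Lambda$-Lipschitz | $\gamma^{-2}\log\Lambda\,\log^2(1/h)$ | Theorem 5 | Theorem 16, $d\ge5$ |
| $C^1$, with $\lVert DT\rVert,\lVert (DT)^{-1}\rVert\le\Lambda$ | $\gamma^{-1}\log\Lambda\,\log(1/h)$ | Theorem 9 | Theorem 14, $d\ge4$ |

The upper bounds hold in every dimension, for all $\gamma>0$ and $\Lambda\ge2$. The lower bounds require $\gamma\le\gamma_0$ and $\Lambda\ge\Lambda_0$, where $\gamma_0,\Lambda_0$ are absolute constants. They match the upper bounds up to factors that depend only on $d$. The Lipschitz example is bi-Lipschitz, so the difference between the two rows is not explained by invertibility. The other example is $C^\infty$, and it applies to all fine partitions whose cells are not too thin.

Both examples are driven by an attracting heteroclinic cycle of the type attributed to Bowen [12]. Logarithmic passage times near noisy cycles go back to Stone and Holmes [13], and polynomially rare transitions in noisy planar networks are analyzed in [14]. The smooth example also uses the familiar fact that noise erases the memory of a strong contraction, as it does in delayed bifurcations [15].

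Section II describes the system and its discretization. Sections III and IV prove the upper bounds for Lipschitz and differentiable systems. Section V constructs the examples, and Section VI concludes.

## II. Preliminaries

Let $X\subset\mathbb R^d$ be a $d$-dimensional box with integer vertices that contains the origin. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, and $m$ for Lebesgue measure. Put $U(\epsilon)=\{x\in X:|x|<\epsilon\}$. Consider the system

$$x_{n+1}=T_{\xi_n}(x_n),\tag{1}$$

where the $\xi_n$ are i.i.d. with finitely many values $w$, and each $T_w:X\to X$ is continuous and fixes the origin. A deterministic system is the case of a single value. The P-F operator is $[\mathbb P\mu](A)=E_\xi[\mu(T_\xi^{-1}A)]$.

**Definition 1 (a.e. stability at rate $\gamma$).** System (1) is *a.e. stable at rate* $\gamma>0$ if two conditions hold. First, the origin has an invariant neighborhood in $X$ from which orbits converge to it almost surely. Second, for each $\epsilon>0$ there is $K(\epsilon)\ge1$ such that

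$$[\mathbb P^nm](X\setminus U(\epsilon))\le K(\epsilon)e^{-\gamma n},\qquad n\ge0.\tag{2}$$

Condition (2) is the characterization of geometric decay given in [5, Sec. III]. It makes the measure $\bar\mu=\sum_{n\ge0}e^{\gamma n/2}\mathbb P^nm$ finite outside every $U(\epsilon)$. Since $\mathbb P\bar\mu=e^{-\gamma/2}(\bar\mu-m)$, this is a Lyapunov measure. It is equivalent to $m$ when the maps are bi-Lipschitz. We call a map $T$ *$\Lambda$-bi-Lipschitz* if $\Lambda^{-1}|x-x'|\le|Tx-Tx'|\le\Lambda|x-x'|$; it need not be onto.

### A. Discretization of the P-F operator

An *$(h,\kappa)$-partition* is a finite Borel partition of $X$ whose cells have diameter at most $h$ and measure at least $\kappa h^d$. When $1/h$ is an integer, the *uniform grid* consists of the cubes $\prod_i[k_ih,(k_i+1)h)$ in $X$, with the upper faces of $X$ attached to the adjacent cubes. For cells $D,D'$ put

$$P^w(D,D')=\frac{m(D\cap T_w^{-1}D')}{m(D)},\qquad P=E_\xi[P^\xi].$$

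These entries are taken to be exact throughout. Fix $\epsilon>0$. Let $\mathcal X_0$ be the collection of cells that meet $U(\epsilon)$, and let $P_1$ be the restriction of $P$ to the other cells. The matrix $P_1$ is *transient* if $P_1^n\to0$.

**Definition 2 (Computed Lyapunov measure).** Following [5, Sec. VII], the computed Lyapunov measure is the row vector

$$\mathbf m\,(I+P_1+P_1^2+\cdots),\qquad \mathbf m=(m(D))_{D\notin\mathcal X_0}.$$

The sum of its entries is denoted by $M$.

The corresponding quantity for the true system is at most $K(\epsilon)/(1-e^{-\gamma})$. Reducing $\mathcal X_0$ to the single cell containing the origin, as in [5], can only increase $M$. Our lower bounds therefore cover that choice too.

We realize the Markov chain $(C_k)$ with matrix $P$ as follows. Draw a *sample point* $\hat x_k$ uniformly from $C_k$, and let $C_{k+1}$ be the cell containing $T_{\xi_k}(\hat x_k)$. Then $|\hat x_{k+1}-T_{\xi_k}(\hat x_k)|\le h$. The *absorption time* $t_0$ is the first $k$ with $C_k\in\mathcal X_0$, and

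$$M=\sum_D m(D)\,E[t_0\mid C_0=D].\tag{3}$$

The other numerical method in [5] seeks a positive vector $\mathbf v$ with $\mathbf v(\beta I-P_1)>0$ for some $\beta<1$. Such a vector can exist only if $\beta$ exceeds the spectral radius $\rho$ of $P_1$. The next lemma transfers our bounds to this linear program.

**Lemma 3.** *On the uniform grid, if $P_1$ is nonempty and transient, then*

$$h^d\le(1-\rho)M\le m(X)^2h^{-d}.$$

*Proof.* Let $G=(I-P_1)^{-1}$. Its largest row sum is at least its spectral radius $1/(1-\rho)$, which gives the first inequality. By the Markov property, $G(D,D')\le G(D',D')$. Also $G(D',D')\le\sum_n\rho^n$. There are at most $m(X)h^{-d}$ columns, so the second inequality follows. ∎

## III. Computed Lyapunov measure and Lipschitz systems

Assume that (1) is a.e. stable at rate $\gamma$. We use the uniform grid with $h<\epsilon/2$ and set

$$n=\left\lceil\gamma^{-1}\log\big(2K(\epsilon/2)h^{-d}\big)\right\rceil=\frac d\gamma\log\frac1h+O(1).\tag{4}$$

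Call a word $(w_0,\dots,w_{n-1})$ of noise values *good for the cell $D$* if $T_{w_{n-1}}\circ\cdots\circ T_{w_0}$ maps at least a quarter of $D$, in measure, into $U(\epsilon/2)$. Both upper bounds use the following reduction.

**Lemma 4.** *Let $\theta>0$. Suppose that, for every cell $D$ and every word good for $D$,*

$$\sum_{D'\in\mathcal X_0}(P^{w_0}\cdots P^{w_{n-1}})(D,D')\ge\theta.$$

*Then $P_1$ is transient and $M\le4m(X)n/\theta$.*

*Proof.* By (2) and (4), an orbit started uniformly in $D$ lies in $U(\epsilon/2)$ at time $n$ with probability at least $1/2$. The good words therefore have total probability at least $1/4$. Hence, from any cell, the chain is absorbed within $n$ steps with probability at least $\theta/4$. Its expected absorption time is at most $4n/\theta$, and (3) applies. ∎

**Theorem 5.** *Let (1) be a.e. stable at rate $\gamma$, and let each $T_w$ be $\Lambda$-Lipschitz, with $\Lambda\ge2$. For each fixed $\epsilon>0$, the uniform grids satisfy*

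$$\limsup_{h\to0}\frac{\log M}{\log^2(1/h)}\le d^3\,\frac{\log\Lambda}{\gamma^2}.$$

*Proof.* Fix a word good for $D$ and an orbit $y_0,\dots,y_n$ under this word, with $y_0\in D$ and $y_n\in U(\epsilon/2)$. Run the chain from $D$ with the same word, and put $r_k=h(2\Lambda)^{k-n}$.

Suppose that $\operatorname{dist}(y_k,C_k)\le r_k$. The points of $C_k$ within $2r_k$ of $y_k$ then have measure at least $r_k^d$. If $\hat x_k$ is one of them, then $\operatorname{dist}(y_{k+1},C_{k+1})\le2\Lambda r_k=r_{k+1}$.

Consequently $\operatorname{dist}(y_n,C_n)\le h$, and so $C_n\in\mathcal X_0$, with probability at least

$$\theta=\prod_{k=0}^{n-1}(r_k/h)^d=(2\Lambda)^{-dn(n+1)/2}.$$

The result follows from Lemma 4, (4), and $\log(2\Lambda)\le2\log\Lambda$. ∎

## IV. Computed Lyapunov measure and differentiable systems

The proof above follows an orbit of length $n$ with probability $e^{-O(n^2)}$. We now improve this to $e^{-O(n)}$. The difficulty is that an orbit may pass extremely close to cell boundaries at every step, so that its own itinerary consists of very unlikely transitions. We show that most of these transitions can be bypassed through neighboring cells.

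We start with a lemma from linear algebra. For a vector $\zeta$ with no zero coordinate, $\operatorname{sgn}\zeta\in\{\pm1\}^d$ denotes its vector of signs.

**Lemma 6 (Matching of orthants).** *There is $a_d\ge1$ with the following property. Let $\Lambda\ge2$, and let $A$ be an invertible $d\times d$ matrix with $\|A\|,\|A^{-1}\|\le\Lambda$. Then there are a permutation $\pi$ of $\{\pm1\}^d$ and vectors $\zeta_s$, $s\in\{\pm1\}^d$, such that*

$$\operatorname{sgn}\zeta_s=s,\qquad\operatorname{sgn}(A\zeta_s)=\pi(s).$$

*Moreover, all coordinates of $\zeta_s$ and $A\zeta_s$ have modulus in $[\Lambda^{-a_d},1]$.*

*Proof.* Let $e=(e_1,\dots,e_d)$ and $f=(f_1,\dots,f_d)$ be two bases of linear forms on a real $d$-dimensional space. We claim that there is a finitely supported signed measure $\nu$, carried by points where none of the forms vanishes, for which the $2^d\times2^d$ matrix

$$N(s,t)=\nu\{\operatorname{sgn}e=s,\ \operatorname{sgn}f=t\}$$

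is nonsingular. We use induction through a symmetric exchange, a standard device for matroid bases (compare [16]). The case $d=0$ is trivial.

Write $f_j=\sum_ic_{ji}e_i$ and expand $\det(c_{ji})$ along its last column. After reordering the $f_j$, both $c_{dd}$ and its complementary minor are nonzero. Hence $(e_1,\dots,e_{d-1})$ and $(f_1,\dots,f_{d-1})$ restrict to bases on each of the hyperplanes $E=\ker e_d$ and $F=\ker f_d$. Induction gives measures $\nu_E,\nu_F$ on these hyperplanes, with nonsingular matrices $N_E,N_F$.

If $E\ne F$, move the atoms slightly within their hyperplanes so that none lies in $E\cap F$. This does not change $N_E$ or $N_F$. Whether or not $E=F$, let $\nu_E^\pm$ be a translate of $\nu_E$ into $\{\pm e_d>0\}$, and let $\nu_F^\pm$ be a translate of $\nu_F$ into $\{\pm f_d>0\}$. Take the translations small enough to preserve all nonzero signs.

If $E=F$, put $\nu=\nu_E^++\nu_E^-$. Up to a permutation of columns, $N=\operatorname{diag}(N_E,N_E)$, which is nonsingular.

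If $E\ne F$, put $\nu=\nu_E^+-\nu_E^-+\nu_F^+-\nu_F^-$. Split $N_E=V_++V_-$ according to the sign of $f_d$ on the atoms. Split $N_F=W_++W_-$ according to the sign of $e_d$. Grouping rows by $s_d$ and columns by $t_d$ gives

$$N=\begin{pmatrix}V_++W_+&V_--W_+\\ W_--V_+&-V_--W_-\end{pmatrix}.$$

Add the second block row to the first, and then add the first block column to the second. The result is

$$\begin{pmatrix}N_F&0\\ *&-N_E\end{pmatrix},$$

which is nonsingular. This proves the claim.

Apply the claim to $e(\zeta)=\zeta$ and $f(\zeta)=A\zeta$. A nonzero term in the expansion of $\det N$ provides the permutation $\pi$ and the vectors $\zeta_s$.

It remains to bound the coordinates. Let $\theta(\Lambda)$ be the supremum of all $\theta$ such that every $A$ with $\|A\|,\|A^{-1}\|\le\Lambda$ admits a choice with all moduli in $[\theta,1]$. A suitably scaled choice for one matrix works for all nearby matrices, so $\theta(\Lambda)>0$ by compactness. The function $1/\theta(\Lambda)$ is nondecreasing, and it is semialgebraic by the Tarski-Seidenberg theorem. A real semialgebraic function of one variable is bounded near infinity by a power of its argument [17, Sec. 2.6]. Thus, for some $a_d\ge1$, we have $\theta(\Lambda)>\Lambda^{-a_d}$ for all $\Lambda\ge2$. ∎

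For the rest of this section, assume that every $T_w$ is $C^1$ on $X$ and that

$$\|DT_w(x)\|\le\Lambda,\qquad\|DT_w(x)^{-1}\|\le\Lambda\qquad(x\in X),\tag{5}$$

where $\Lambda\ge2$. Put $B=(\Lambda+2)\Lambda^{a_d}$. Take the uniform grid fine enough that

$$\|DT_w(x)-DT_w(x')\|\le\frac1{2B}\quad\text{whenever }|x-x'|\le h.\tag{6}$$

Define the *cost* of the step $D\to D'$ under $w$ as $-\log P^w(D,D')/(d\log B)$.

Extend the grid to $\mathbb R^d$ by half-open cubes, and put $r_j=hB^{-j}$. For $j\ge2$ and $s\in\{\pm1\}^d$, let $D(y,j,s)$ be the cube containing $y+r_js$. Call $j$ *critical for $y$* if the distance from some coordinate of $y$ to $h\mathbb Z$ lies in $[r_{j+1},r_{j-1}]$. Each point has at most $3d$ critical indices.

**Lemma 7.** *Let $y\in X$ and $y'=T_w(y)$, and suppose that $j\ge2$ is critical for neither point. Then there is a permutation $\pi$ of $\{\pm1\}^d$ with the following property. Whenever $D(y,j,s)$ lies in $X$, so does $D(y',j,\pi(s))$, and the step from the first cube to the second has cost at most $j+1$.*

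*Proof.* Since $j$ is not critical for $y$, the box

$$\{y+\zeta:\ r_{j+1}\le s_i\zeta_i\le r_{j-1}\text{ for all }i\}\tag{7}$$

meets no grid hyperplane. It therefore lies in the interior of $D(y,j,s)$. The same holds at $y'$.

Apply Lemma 6 to $A=DT_w(y)$, and let $Q$ be the cube with center $y+r_j\zeta_s$ and radius $r_{j+1}$. Since $\Lambda^{-a_d}r_j=(\Lambda+2)r_{j+1}$, the cube $Q$ lies in (7).

Suppose that $D(y,j,s)\subset X$. For $x\in Q$ we have $|x-y|\le2r_j$, so (6) gives

$$|T_w(x)-y'-r_jA\zeta_s|\le\Lambda r_{j+1}+\frac{2r_j}{2B}=(\Lambda+1)r_{j+1}.$$

Thus $T_w(Q)$ lies in the box (7) for $y'$ and $\pi(s)$. The interior of $D(y',j,\pi(s))$ therefore meets $X$, so this cube lies in $X$. The transition probability is at least $m(Q)/h^d\ge B^{-d(j+1)}$. ∎

The next theorem shows that the chain pays for the worst transition of an orbit only a bounded number of times.

**Theorem 8.** *Assume (5) and (6). Let $y_0,\dots,y_n$, with $n\ge1$, be an orbit under a word $(w_k)$ that avoids the grid hyperplanes. Let $C_k$ be the cell of $y_k$, and put $\delta=\min_kP^{w_k}(C_k,C_{k+1})$. Then*

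$$(P^{w_0}\cdots P^{w_{n-1}})(C_0,C_n)\ge\Lambda^{-c_dn}\,\delta^{2^d},$$

*where $c_d$ depends only on $d$.*

*Proof.* We may assume that $\delta>0$. Put

$$S_k(j)=\{D(y_k,j,s):s\in\{\pm1\}^d\}.$$

These are exactly the cubes meeting $y_k+[-r_j,r_j]^d$. Hence $C_k\in S_k(j+1)\subset S_k(j)$.

Call step $k$ *$j$-bad* if $j$ is critical for $y_k$ or for $y_{k+1}$. If $n_j$ is the number of $j$-bad steps, then

$$\sum_{j\ge2}n_j\le6dn.\tag{8}$$

Let $J=2+\lceil\log(1/\delta)/(d\log B)\rceil$, and let $C^{J+1}$ be the path $(C_0,\dots,C_n)$. For $j=J,J-1,\dots,2$ we construct a path $C^j$ of cells from $C_0$ to $C_n$ such that:

1. $C^j_k\in S_k(j)$ for every $k$;
2. each step of $C^j$ either costs at most $j+1$ or equals the corresponding step of $C^{j+1}$;
3. at most $2^d(1+n_j)$ steps of $C^j$ cost more than $j+1$.

Suppose that $C^{j+1}$ is given, and put $R_0=\{C_0\}$. Let $R'_{k+1}$ consist of the cells of $S_{k+1}(j)$ that can be reached from $R_k$ under $w_k$ at cost at most $j+1$. Put

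$$R_{k+1}=R'_{k+1}\cup\{C^{j+1}_{k+1}\}.$$

Call step $k$ *forced* if $C^{j+1}_{k+1}\notin R'_{k+1}$.

To count the forced steps, let

$$\psi_k=\#\{s:D(y_k,j,s)\in R_k\},\qquad\text{so that }1\le\psi_k\le2^d.$$

If step $k$ is not $j$-bad, Lemma 7 gives at least $\psi_k$ distinct sign vectors $t$ with $D(y_{k+1},j,t)\in R'_{k+1}$. A forced step supplies at least one further sign vector. Therefore

$$\psi_{k+1}\ge\psi_k+\mathbf 1\{k\text{ is forced}\}.$$

At a $j$-bad step, this inequality holds after subtracting $2^d$ from its right side. Summing over $k$ shows that at most $2^d(1+n_j)$ steps are forced.

Now construct $C^j$ backwards from $C_n\in R_n$. If the current cell belongs to $R'_{k+1}$, choose a predecessor in $R_k$ at cost at most $j+1$. Otherwise the step is forced and the current cell is $C^{j+1}_{k+1}$; choose the predecessor $C^{j+1}_k\in R_k$. This path has properties 1–3.

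Consider the final path $C^2$. By property 2, each of its steps of cost greater than $j+1$ is a step of $C^j$, and none costs more than $J+1$. By property 3 and (8), its total cost is at most

$$3n+\sum_{j=2}^J2^d(1+n_j)\le3n+2^d(J+6dn).$$

The probability of a path is $B^{-d}$ raised to its total cost. Since $B^{-dJ}\ge\delta B^{-3d}$ and $B\le\Lambda^{a_d+2}$, this single path gives the stated bound. ∎

**Theorem 9.** *Let (1) be a.e. stable at rate $\gamma$, with $C^1$ maps satisfying (5). For each fixed $\epsilon>0$, the uniform grids satisfy*

$$\limsup_{h\to0}\frac{\log M}{\log(1/h)}\le c'_d\,\frac{\log\Lambda}{\gamma},$$

*where $c'_d$ depends only on $d$.*

*Proof.* Take $n$ as in (4), and fix a word good for $D$. The image of a cell meets at most $(\Lambda+2)^d$ cells. Hence there is a set $Z\subset D$ with

$$m(Z)\ge\tfrac14(\Lambda+2)^{-dn}h^d$$

whose points share one itinerary $C_0=D,C_1,\dots,C_n$, where $C_n\in\mathcal X_0$.

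By (5) and (6), each $T_w$ is injective on each cell and satisfies $|\det DT_w|\ge\Lambda^{-d}$. The $k$th image of $Z$ therefore has measure at least $\Lambda^{-dk}m(Z)$. This image lies in $C_k\cap T_{w_k}^{-1}C_{k+1}$, so

$$\min_kP^{w_k}(C_k,C_{k+1})\ge\tfrac14\big(\Lambda(\Lambda+2)\big)^{-dn}.$$

Almost every orbit from $Z$ avoids the grid hyperplanes. By Theorem 8, Lemma 4 applies with $\theta=\Lambda^{-cn}$, where $c$ depends only on $d$. The conclusion follows from (4). ∎

## V. Examples and lower bounds

Both examples have three parts. A planar clock passes repeatedly through several long phases. A fiber variable is tested in one of these phases. A final coordinate records a successful test and then sends the state to the origin. Almost every true orbit passes the test, whereas the Markov chain fails it with overwhelming probability in each cycle.

The parameters are $0<\tau\le1/100$ and $\lambda\ge10^6$. Fix once and for all a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$.

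### A. The clock

On $Y=[-1,1]^2$, with points $b=(u,v)$, let $\varphi$ be the time-$\tau$ map of

$$\dot u=(1-u^2)(u/2-v),\qquad\dot v=(1-v^2)(u+v/2).$$

It is a diffeomorphism of $Y$ that fixes the origin, and it is bi-Lipschitz with an absolute constant. The function $H=(1-u^2)(1-v^2)$ is $4$-Lipschitz, and

$$\dot H=-(u^2+v^2)H,\qquad1-H\le u^2+v^2\le2.\tag{9}$$

The phases are described by

$$\alpha(b)=\chi(u)\chi(v),\qquad\sigma(b)=\chi(-uv),\qquad\omega(b)=\chi(-u)\chi(-v).$$

At each point, at most one of these functions is nonzero.

**Lemma 10.** *There is an absolute integer $K_0$ with the following property. Let $n\ge4/\tau$ be an integer. For all $b$ outside a set of area $O(e^{-\tau n})$, the orbit $b_k=\varphi^k(b)$ satisfies*

$$H(b_k)\ge2e^{-3\tau K_0n}\qquad(k\le K_0n).$$

*For the same $b$, there are indices $k_0,k_1,k_2\ge0$, with $k_0+n\le k_1\le k_2$ and $k_2+n\le K_0n$, such that:*

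1. *$\alpha(b_k)=1$ for $k_0\le k<k_0+n$;*
2. *$\omega(b_k)=0$ for $k_0\le k<k_1$;*
3. *$\alpha(b_k)=\sigma(b_k)=0$ for $k_1\le k<k_2+n$;*
4. *$\omega(b_k)=1$ for $k_2\le k<k_2+n$.*

*Proof.* Put $t=10\tau n\ge40$. Discard the set where $H<e^{-t}$ or $1-H<e^{-t}$; its area is $O(e^{-t/2})$. By (9), $\log H$ decreases at rate at most $2$, and $\log(H/(1-H))$ decreases at rate at least $1$. Thus, at flow time $s$,

$$e^{-t-2s}\le H\le e^{t-s}.\tag{10}$$

Put $y_1=\operatorname{artanh}u$, $y_2=\operatorname{artanh}v$ and $R=|y_1|+|y_2|$. Then

$$\dot y_1=u/2-v,\qquad\dot y_2=u+v/2,\qquad2R-3\le\log(1/H)\le2R.$$

For $s\ge2t$, (10) gives $20\le s/4\le R\le2s$. Using $y\tanh y\ge|y|-1$, we obtain

$$y_1\dot y_2-y_2\dot y_1=y_1u+y_2v+\tfrac12(y_1v-y_2u)\ge\frac R2-2\ge\frac R4.$$

The polar angle of $(y_1,y_2)$ therefore increases at rate at least $1/(4R)\ge1/(8s)$. Between times $2t$ and $2e^{32\pi}t$ it increases by at least $4\pi$. During this period the orbit crosses the whole of the first, second and third quadrants in succession.

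When it crosses the diagonal in the first or third quadrant, we have $|y_1|=|y_2|\ge t/4$. Each coordinate has speed at most $3/2$, so both moduli stay above $1$ for a further time $t/8\ge\tau n$. Since $\tanh1>1/4$, this gives the blocks in 1 and 4. Let $k_1$ be the first index of this passage through the third quadrant. Then 2 and 3 hold.

Take $K_0=\lceil20e^{32\pi}\rceil+1$. The lower bound on $H(b_k)$ follows from (10). ∎

The next lemma shows that an approximate orbit near the boundary of $Y$ cannot skip the phase $\sigma=1$. Put

$$N=\left\lfloor\frac{\log(1/h)}{20\tau}\right\rfloor.$$

**Lemma 11.** *Let $h$ be sufficiently small, depending on $\tau$. Suppose that $b_0,\dots,b_l\in Y$ satisfy*

$$|b_0-(1,1)|\le h,\qquad|b_{i+1}-\varphi(b_i)|\le h,\qquad\omega(b_l)>0.$$

*Then $H(b_i)\le16h/\tau$ for all $i$. Moreover, there is $k\ge0$ with $k+N<l$ such that*

$$\alpha(b_i)=0\quad(k<i\le l),\qquad\sigma(b_i)=1\quad(k<i\le k+N).$$

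*Proof.* We have $H(b_0)\le4h$. If $H(b_i)\le1/2$, then (9) gives $H(b_{i+1})\le(1-\tau/4)H(b_i)+4h$. The bound on $H$ follows by induction.

For small $h$, this bound implies $\max(|u|,|v|)\ge0.9$ at every $b_i$. Put $f=u+v$. At these points, $\alpha>0$ implies $f>1/2$, and $|f|\le1/2$ implies $\sigma=1$. Also $f(b_0)>1/2$ and $f(b_l)<0$.

The smaller of $1-u^2$ and $1-v^2$ is at most $\sqrt H$, and the two differ by at most $2|f|$. Hence $|\dot f|\le3(|f|+\sqrt H)$. Since $H$ decreases along the flow, Gronwall's inequality gives

$$|f(\varphi(b))-f(b)|\le4\tau\big(|f(b)|+\sqrt{H(b)}\big).$$

For small $h$, it follows that $f(b_i)\ge h^{1/3}$ implies

$$f(b_{i+1})\ge(1-5\tau)f(b_i)\ge e^{-6\tau}f(b_i).$$

Let $k$ be the last index with $f(b_k)>1/2$. By induction, for $0\le i\le\min(N,l-k)$,

$$f(b_{k+i})\ge\tfrac12e^{-6\tau i}\ge\tfrac12h^{3/10}\ge h^{1/3}.$$

Thus $k+N<l$. The assertions about $\alpha$ and $\sigma$ follow from the choice of $k$. ∎

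### B. Recording the test

Let $Z$ be a product of intervals $[0,1]$ or $[-1,1]$, and let $\Lambda_1\ge2$. Let $F(b,z)=(\varphi(b),F_b(z))$ be a $\Lambda_1$-bi-Lipschitz map of $Y\times Z$ into itself, with $F(0)=0$. Let $\eta:Y\times Z\to[0,1]$ be $\Lambda_1$-Lipschitz and vanish wherever $\omega$ does.

On $X=Y\times Z\times[0,1]$ define

$$T(b,z,r)=\big(\phi(r')F(b,z),\,r'\big),\qquad r'=\frac r8+\frac34\big(1-\eta(b,z)\big)\chi\!\left(r-\tfrac14\right),\tag{11}$$

where

$$\phi(r)=\frac1{2\Lambda_1}+\Big(1-\frac1{2\Lambda_1}\Big)\chi\!\left(2r-\tfrac14\right).$$

This maps $X$ into itself, because $Y\times Z$ is convex and contains the origin.

Given an $(h,\kappa)$-partition, start the Markov chain in the cell containing $((1,1),0,1)$. Let $l\le\infty$ be the first index at which $\eta$ is positive at the sample point.

**Lemma 12.** *The map (11) has the following properties.*

1. *It is bi-Lipschitz, with constant at most an absolute power of $\Lambda_1$.*
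2. *Suppose that, for all $n$ and $b$ as in Lemma 10 and all $z$, the $F$-orbit of $(b,z)$ meets $\{\eta=1\}$ before step $K_0n$. Then $T$ is a.e. stable at rate $\tau/K_0$.*
3. *Let $h,\epsilon\le1/4$. Up to time $l$, the chain is not absorbed, and its sample points satisfy $|(b_{i+1},z_{i+1})-F(b_i,z_i)|\le h$.*
4. *Let $h,\epsilon\le1/4$, and let $\Gamma\subset X$ satisfy $m(\Gamma\cap D)\le\vartheta\,m(D)$ for every cell $D$. Suppose that, whenever $l<\infty$, some $N'\ge1$ consecutive sample points before time $l$ lie in $\Gamma$. Then*

$$M\ge\tfrac14\kappa h^d\vartheta^{-N'}.$$

*Proof.* 1) The Lipschitz bound is immediate from (11). Conversely, the image point determines $\phi(r')\ge1/(2\Lambda_1)$, then $F(b,z)$, and then $(b,z)$. It finally determines $r$, because $\partial r'/\partial r\ge1/8$. Each of these operations is Lipschitz, with constant at most an absolute power of $\Lambda_1$.

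2) The set $\mathcal O=\{r\le1/4\}$ is an invariant neighborhood of the origin, and $|Tx|\le|x|/2$ on it. Until an orbit enters $\mathcal O$, its coordinates $(b,z)$ follow $F$. If $\eta=1$, the next point lies in $\mathcal O$. Thus, outside a set of measure $O(e^{-\tau n})$, orbits lie in $\mathcal O$ at time $K_0n$. They then enter $U(\epsilon)$ within a time depending only on $\epsilon$, and remain there. This gives (2).

3) If $r\ge1/2$ and $\eta=0$, then $r'\ge3/4$ and $\phi(r')=1$. By induction, every sample point up to time $l$ has $r\ge1/2$, so its cell misses $U(\epsilon)$. The error bound holds because cells have diameter at most $h$.

4) Given the past, each sample point lies in $\Gamma$ with probability at most $\vartheta$. A union bound over the starting index of the run gives $\operatorname{Prob}\{l\le t\}\le t\vartheta^{N'}$. Taking $t=\vartheta^{-N'}/2$ and using part 3 gives $E[t_0]\ge\vartheta^{-N'}/4$. Now apply (3). ∎

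### C. A smooth system with polynomial growth

**Example 13.** Let $Z=[0,1]$ and $\nu=\lambda^{-2K_0}$. In (11), take

$$F_b(q)=\alpha(b)\,\nu q+(1-\alpha(b))\,g(q),\qquad g(q)=\frac{\lambda q}{1+(\lambda-1)q},$$

and $\eta=\omega(b)\chi(\tfrac12-q)$.

The test asks that $q$ be small. On a true orbit, the contraction in the phase $\alpha=1$ outweighs the expansion that follows it. The Markov chain forgets all contraction below the cell size.

**Theorem 14.** *There are absolute constants $c,\gamma_0,\Lambda_0>0$ with the following property. For all $0<\gamma\le\gamma_0$ and $\Lambda\ge\Lambda_0$, there is a $C^\infty$, $\Lambda$-bi-Lipschitz map of $[-1,1]^2\times[0,1]^2$ into itself that satisfies (5) and is a.e. stable at rate $\gamma$. For this map, every $\epsilon\le1/4$, and every sequence of $(h,\Lambda^{-c})$-partitions with $h\to0$,*

$$\liminf_{h\to0}\frac{\log M}{\log(1/h)}\ge c\,\frac{\log\Lambda}{\gamma}.$$

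*Proof.* Use Example 13. The slope of $F_b$ lies between $\nu$ and $\lambda$. By part 1 of Lemma 12, $T$ is $\lambda^{K_1}$-bi-Lipschitz for an absolute constant $K_1$. Choose $\lambda=\Lambda^{1/K_1}$ and $\tau=K_0\gamma$. The constants $\Lambda_0$ and $\gamma_0$ are chosen so that these values lie in the allowed ranges. Since $T$ is smooth and $\Lambda$-bi-Lipschitz, it satisfies (5).

*True orbits.* We always have $F_b(q)\le\lambda q$. With the indices of Lemma 10,

$$q_{k_2}\le\nu^n\lambda^{K_0n}\le\tfrac14.$$

Thus $\eta=1$ at step $k_2$, and $T$ is a.e. stable at rate $\gamma$.

*The Markov chain.* Put $\Gamma=\{q<4h/\lambda\}$ and $N'=\lfloor N/2\rfloor$. If $c\le1/(2K_1)$, then $\kappa=\Lambda^{-c}\ge\lambda^{-1/2}$. Hence, for every cell,

$$\frac{m(\Gamma\cap D)}{m(D)}\le\frac4{\kappa\lambda}\le\lambda^{-1/4}.$$

For small $h$, the inequality $g(q)\ge\lambda q/(1+\lambda q)$ gives

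$$g(q)-h\ge2h\quad(q\ge4h/\lambda),\qquad g(q)-h\ge\min(2q,\tfrac12)\quad(q\ge2h).\tag{12}$$

For the second estimate, note that $g(q)\ge4q$ when $\lambda q\le3$, and $g(q)\ge3/4$ otherwise.

Suppose that $l<\infty$, and take $k$ from Lemma 11. Then $q_{i+1}\ge g(q_i)-h$ for $k<i<l$. Assume that one of $\hat x_{k+1},\dots,\hat x_{k+N'}$ lies outside $\Gamma$. By (12), the next value of $q$ is at least $2h$. At least $N/2\ge\log_2(1/h)$ further steps remain before time $l$, so (12) gives $q_l\ge1/2$. This makes $\eta$ vanish at time $l$, a contradiction.

Part 4 of Lemma 12 now gives $M\ge\frac14\kappa h^4\lambda^{N'/4}$. Therefore

$$\liminf_{h\to0}\frac{\log M}{\log(1/h)}\ge\frac{\log\lambda}{160\tau}-4\ge\frac{\log\lambda}{320\tau}=\frac{\log\Lambda}{320K_0K_1\gamma}.\qquad∎$$

### D. A Lipschitz system with superpolynomial growth

To exceed every power of $1/h$, we make the chain pay a power of $h$ at each step of the phase $\sigma=1$.

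**Example 15.** Let $Z=[-1,1]\times[0,1]$, with points $(p,q)$. Put

$$a=\frac{\log\lambda}\tau,\qquad\delta(b)=\Big(\frac{H(b)}2\Big)^a,\qquad\mu=\lambda^{-4K_0},\qquad\nu=\frac\mu2,$$

$$G=\nu^{-2K_0},\qquad g(p)=\frac{Gp}{1+G|p|}.$$

First apply the two shears

$$\tilde q=q+\sigma(b)\max\{-\delta(b)-p,\,0\},\qquad\tilde p=p+\sigma(b)\tilde q.$$

Then define $F_b(p,q)=(p',q')$ by

$$p'=(1-\omega(b))\,\mu\tilde p+\omega(b)\,g(\tilde p)-\tfrac12\alpha(b)\,\delta(\varphi(b)),\qquad q'=\nu\tilde q.$$

In (11), take $\eta=\omega(b)\chi(-p)$.

The test asks that $p$ be negative. When $\sigma=1$, the shears give

$$\tilde p=\max\{p,-\delta(b)\}+q.\tag{13}$$

A negative sign therefore survives such a step only if $q<\delta(b)$. True orbits meet this condition because $q$ has been strongly contracted. The Markov chain redraws $q$ at every step.

**Theorem 16.** *There are absolute constants $c,\gamma_0,\Lambda_0>0$ with the following property. For all $0<\gamma\le\gamma_0$ and $\Lambda\ge\Lambda_0$, there is a $\Lambda$-bi-Lipschitz map of $[-1,1]^3\times[0,1]^2$ into itself that is a.e. stable at rate $\gamma$. For this map and every $\epsilon\le1/4$, the uniform grids satisfy*

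$$\liminf_{h\to0}\frac{\log M}{\log^2(1/h)}\ge c\,\frac{\log\Lambda}{\gamma^2}.$$

*Proof.* Use Example 15. We have $\tilde q\in[0,2]$ and $\tilde p\in[-1,3]$. Since $\alpha\omega=0$ and $|g|<1$, the map $F_b$ sends $Z$ into itself. Also $F(0)=0$.

The function $\delta$ is $4$-Lipschitz, so the shears are bi-Lipschitz in $(b,p,q)$ with absolute constants. The slope of $g$ on $[-1,3]$ lies between $1/(16G)$ and $G$. By part 1 of Lemma 12, $T$ is $\lambda^{K_2}$-bi-Lipschitz for an absolute constant $K_2$. Choose $\lambda=\Lambda^{1/K_2}$ and $\tau=K_0\gamma$, with $\Lambda_0$ and $\gamma_0$ chosen as before.

*True orbits.* Take the indices of Lemma 10 and write $\delta_k=\delta(b_k)$. That lemma and (9) give

$$\lambda^{-2}\delta_k\le\delta_{k+1}\le\delta_k,\qquad\delta_k\ge\lambda^{-3K_0n}\ge4\mu^n\qquad(k\le K_0n).$$

We claim that, for $k_0+n\le k\le k_1$,

$$-\delta_k\le p_k\le-2\nu^{k-k_0},\qquad q_k\le\nu^{k-k_0}.\tag{14}$$

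At $k=k_0+n$, the preceding $n$ steps have $\alpha=1$. Hence $q_k\le\nu^n$ and

$$p_k=\mu^np_{k_0}-\frac12\sum_{i=0}^{n-1}\mu^i\delta_{k-i}.$$

Since $\mu\lambda^2\le1/3$, the sum lies between $\delta_k$ and $3\delta_k/2$. Therefore

$$-\delta_k\le p_k\le-\delta_k/4\le-\mu^n\le-2\nu^n.$$

Now suppose that (14) holds at some $k<k_1$. Then $\omega(b_k)=0$, $\tilde q_k=q_k$, and $-\delta_k\le\tilde p_k\le-\nu^{k-k_0}$. Consequently $q_{k+1}=\nu q_k$ and

$$-\delta_{k+1}\le-\mu\delta_k-\tfrac12\delta_{k+1}\le p_{k+1}\le-\mu\nu^{k-k_0}=-2\nu^{k+1-k_0}.$$

This proves (14).

For $k_1\le k<k_2$ we have $\alpha=\sigma=0$. Since $|g(p)|\ge|p|/2$ on $[-1,1]$, the coordinate $p$ stays negative and $|p_{k+1}|\ge\nu|p_k|$. Thus $p_{k_2}\le-\nu^{K_0n}$.

During the following block, where $\omega=1$, the sign is preserved and

$$\frac1{|p_{k+1}|}=\frac1{G|p_k|}+1.$$

After $n-1\ge n/2$ steps we obtain $1/|p|\le G^{-n/2}\nu^{-K_0n}+2=3$. Hence $\eta=1$ at step $k_2+n-1$. By part 2 of Lemma 12, $T$ is a.e. stable at rate $\gamma$.

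*The Markov chain.* Put $\Gamma=\{q\le(8h/\tau)^a\}$. Since $a>2$, for small $h$ every cell satisfies

$$\frac{m(\Gamma\cap D)}{m(D)}\le\frac{(8h/\tau)^a}h\le h^{a/2}.$$

Suppose that $l<\infty$, and take $k$ from Lemma 11. Assume that $\hat x_i\notin\Gamma$ for some $k<i\le k+N$. The bound on $H$ in that lemma gives $q_i>\delta(b_i)$. By (13), the image of $\hat x_i$ has $p>0$.

The set $\{p\ge0\}$ is a union of cells, and each of its points with $\alpha=0$ is mapped into it. Since $\alpha=0$ from time $k+1$ to time $l$, it follows that $p_l\ge0$. This makes $\eta$ vanish at time $l$, a contradiction.

Thus $\hat x_{k+1},\dots,\hat x_{k+N}$ all lie in $\Gamma$. Part 4 of Lemma 12 gives $M\ge\frac14h^{5-aN/2}$. Therefore

$$\liminf_{h\to0}\frac{\log M}{\log^2(1/h)}\ge\frac{\log\lambda}{40\tau^2}=\frac{\log\Lambda}{40K_0^2K_2\gamma^2}.\qquad∎$$

On uniform grids, both lower bounds extend to all higher dimensions. Append coordinates in $[0,1]$ that are halved at each step. The enlarged chain projects onto the original one and cannot be absorbed earlier.

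By Lemma 3, the map of Theorem 16 also satisfies $1-\rho\le\exp(-c'\log^2(1/h))$ for some $c'>0$ and all small $h$. The linear program of [5] is therefore feasible only when its contraction factor is at least this close to $1$. The system itself has a Lyapunov measure with the fixed contraction factor $e^{-\gamma/2}$.

## VI. Conclusions

Geometric a.e. stability does not keep the computed Lyapunov measure bounded under refinement, even for a smooth deterministic system. On uniform grids, the worst-case growth is polynomial for $C^1$ maps with invertible derivative and quasi-polynomial for Lipschitz maps. For small $\gamma$ and large $\Lambda$, the exponents are determined up to dimensional constants when $d\ge4$ and $d\ge5$, respectively. No attempt was made to optimize these constants.

The lower bounds in smaller dimensions remain open. We also do not know whether the polynomial upper bound holds for smooth maps with critical points, or for triangulations in place of cubes.
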